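# What Is Voter Data Worth to Voters? Discretionary Taxes and a Political Coase Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two rent-seeking politicians compete under majority rule by promising local public goods and voter-specific lump-sum taxes to a continuum of voters with quasi-linear utility. Ideology and needs are arbitrary but have finite means, and each politician may hold any data. In every equilibrium, pure or mixed, voter welfare is at least what the weaker politician could deliver as a benevolent planner, minus an explicit error. This error is the exact worst case for every distribution of voters' stakes and every tax base. It is at most $D^2/(4w)$ when stakes are at most $D$ and $w$ per voter is available for redistribution. As $w$ grows, the outcome approaches that of a second-price auction, and the harm that data can do to total voter welfare vanishes. If taxes must be uniform, the harm can persist however large the tax base is.

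**Keywords:** microtargeting; distributive politics; value of information; political Coase theorem

**JEL Classification Numbers:** D72, D83, H21.

## 1 Introduction

When does an election make politicians use voter data as a benevolent planner would? Data reveal who needs a public good, but they also reveal whose vote is cheap. Senkov and Samsonov (2024) show that the second effect can dominate. In their model, informed politicians with a large budget serve a narrow group of swing voters, and voters would be better off if politicians knew nothing. They treat one electorate, two information structures and a fixed budget, and they leave open the case in which politicians choose taxes as well as the allocation.

We study that case for general electorates and arbitrary data. An Incumbent and a Challenger each observe a signal about every voter and promise her a bundle of goods and a lump-sum tax. The winner keeps the unspent revenue. Utility is quasi-linear, and a voter's *stake* is the most she would pay, taxes aside, to change the winner. Let $S_I$ and $S_C$ be the levels of voter welfare that the politicians could attain as benevolent planners, each with her own data. Let $w$ be the revenue per voter that is available for redistribution.

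First, suppose that taxes may differ across voters. Our main result is that, in every equilibrium, voter welfare satisfies
$$W\ \ge\ \min\{S_I,S_C\}-\varepsilon(w),\qquad \varepsilon(w)=\max_{0\le p<1/2}\Big\{T(p)-\frac{wp^2}{1-2p}\Big\}.$$
Here $T(p)$ is the total stake of the fraction $p$ of voters who care most. The bound is attained for every distribution of stakes and every $w>0$. The error does not depend on the data, and it vanishes as $w$ grows. In the limit, the better planner wins, voters receive $\min\{S_I,S_C\}$, and the winner keeps the difference. Data then affect these quantities only through their value to a planner. In the electorate of Senkov and Samsonov, provided some voters but not all value the good above its cost, large budgets now favor informed politicians.

Next, suppose that all voters must pay the same tax. We give an economy in which data lower welfare by a fixed amount, however large the tax base is. The guarantee therefore depends on the freedom to treat voters unequally. That freedom has a cost: with equal and large resources, the winner's tax schedule approaches a lottery, whatever the data.

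To see the magnitudes, suppose that nobody's stake exceeds 1,000 euros and that politicians have discretion over 25,000 euros per voter. Then welfare is at most 10 euros per voter below the planner benchmark. No release of data, to one politician or to both, lowers it by more than 21 euros per voter.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the proofs. Appendix B extends the bounds, in a weaker form, to policies with spillovers.

## 2 Literature

The paper belongs to the literature on distributive politics. We take the question, the politicians' payoffs and the voting rule from Senkov and Samsonov (2024). Their politicians cannot offer money, so our results do not contradict theirs.

The closest other papers are Myerson (1993), Lizzeri and Persico (2001), and Bierbrauer and Boyer (2016). Myerson shows that two candidates facing identical voters offer uniformly distributed transfers. Lizzeri and Persico show that such transfers can crowd out an efficient public good. Bierbrauer and Boyer show that, in their environment, vote-share maximizers combine random favors with a surplus-maximizing policy. The idea that a lottery turns surplus into votes is theirs, and it has an antecedent in Bell and Cover (1980). Their main model has symmetric politicians and no ideology. We allow ideology that is correlated with needs, unequal data, unequal resources and rents. Their exact conclusion then gives way to an approximate one, and we find the worst-case error.

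Sahuguet and Persico (2006) and Kovenock and Roberson (2008) introduce valence and observed partisanship into Myerson's game. Vu and Loiseau (2021) solve the General Lotto game with commonly known head starts. Uniform lotteries with an atom at zero, which we also use, are familiar from this work. In our model the head starts depend on the platforms and may be known to one side only.

Lindbeck and Weibull (1987) and Dixit and Londregan (1996) show that parties weight groups by their responsiveness. Their model gives utilitarian outcomes when all groups are equally responsive, a condition that data on ideology can destroy. We make no such assumption, although our uniform-tax example follows their logic. Groseclose and Snyder (1996) and Dekel, Jackson and Wolinsky (2008) study vote buying with sequential offers. Kartik, Squintani and Tinn (2024) study candidates' information about an aggregate state.

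Finally, the result bears on whether electoral competition is efficient (Wittman, 1989; Acemoglu, 2003). We assume commitment, whose absence Acemoglu stresses, and bound the losses that remain.

## 3 Model

### 3.1 Motivation

Three features of the model matter. Taxes are lump-sum and may differ across voters, as a stylized version of credits and exemptions. Utility is linear in money, as in the usual Coase theorem. The tax base is finite, and this is the source of the error term.

We place no restriction on what politicians know. Either may be uninformed, fully informed, or in possession of a private and noisy database.

### 3.2 Politicians and their data

There are an Incumbent $I$ (she), a Challenger $C$ (he), and a unit continuum of voters. We write $i$ for a politician and $j$ for the opponent. A voter's type $\omega$ is drawn from a commonly known probability space. Politician $i$ observes a signal $m_i(\omega)$ with values in a Polish space. Any noise in the signals is part of the type.

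There is a finite set $A$ of bundles of local public goods. Bundle $a$ costs $k(a)\in[0,K]$ per recipient, and the empty bundle $0$ is free. An *offer* $(a,y)$ consists of a bundle and an after-tax income $y\ge0$. If $i$ wins, her offer gives the voter utility
$$u_i=y+g_i(a,\omega).$$
The function $g_i$ includes both the value of the goods and ideology.

Politician $i$ would command resources $v_i$ per voter if she taxed all income. A *platform* is a measurable rule that assigns a distribution over offers to each signal. Its *spending* is $s=\mathbb E[y+k(a)]$, which we take to be finite, and its *rent* is $r=v_i-s$. It is *feasible* if $r\ge0$.

The politicians choose feasible platforms simultaneously. Given $\omega$, the two offers are drawn independently, and we identify population shares with probabilities. Each voter sees her two offers and votes for the better one, tossing a coin if indifferent. The Incumbent wins with at least half of the votes, and the Challenger wins otherwise. The winner receives her rent, and the loser receives zero.

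### 3.3 Social welfare of voters

The welfare of a platform of $i$ is $W_i=\mathbb E u_i$. We write $W$ and $r$ for the welfare and rent of the winning platform. A benevolent planner with $i$'s resources, ideology and data attains
$$S_i=v_i+\mathbb E\Big[\max_{a\in A}\mathbb E\big[g_i(a,\omega)-k(a)\mid m_i\big]\Big].$$
Let $a_i^*(m_i)$ be a maximizing bundle. Every platform of $i$ satisfies
$$W_i+r_i\le S_i, \tag{1}$$
with equality if it assigns bundles by $a_i^*$.

### 3.4 Assumptions

**Assumption 1.** Each $g_i(a,\cdot)$ is integrable, and $w\equiv\min\{v_I,v_C\}-K>0$.

A voter's *stake* is
$$\Delta(\omega)=\max_{a,a'\in A}|g_I(a,\omega)-g_C(a',\omega)|.$$
Let $\bar\Delta$ be its mean. Let $Q$ be the nonincreasing function on $(0,1)$ that has the same distribution as $\Delta$, and let $T(p)=\int_0^pQ$. For $x\ge0$, define
$$\varepsilon(x)=\sup_{0\le p<1/2}\Big\{T(p)-\frac{xp^2}{1-2p}\Big\}. \tag{2}$$

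The function $\varepsilon$ is nonnegative, nonincreasing and convex, and hence continuous on $(0,\infty)$. It tends to zero as $x\to\infty$. Indeed, for any $p_0>0$, the terms with $p\le p_0$ are at most $T(p_0)$, and the others are negative once $xp_0^2>\bar\Delta$.

If $\Delta\le D$, then $T(p)\le Dp$. With $Dp$ in place of $T(p)$, the maximum in (2) is at $1-2p=\sqrt{x/(x+2D)}$. Thus, for $x>0$,
$$\varepsilon(x)\le\frac{(\sqrt{x+2D}-\sqrt x)^2}{4}\le\frac{D^2}{4x}. \tag{3}$$
The first inequality is an equality if $\Delta\equiv D$.

### 3.5 Solution concept

We consider all Nash equilibria of the game between the politicians. A mixed strategy is a jointly measurable family of feasible platforms indexed by a private random draw. A single platform is a pure strategy, even if it treats voters randomly. "Almost surely" refers to the politicians' draws of platforms.

## 4 Analysis

We first show that equilibrium payoffs are well defined for all data.

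**Proposition 1.** *An equilibrium exists. All equilibria give the same expected payoffs $(\pi_I,\pi_C)$, and at most one of these is positive. If $\pi_i>0$, then $i$ almost surely wins with rent $\pi_i$. If $\pi_C=0$, there is a pure equilibrium.*

The game resembles Bertrand competition. For any two spending levels, one politician can defeat everything the other can afford by spending slightly more than her own level. Our construction uses mixing only when the tie-breaking rule favors the weaker side.

The next result links votes to welfare.

**Proposition 2.** *For every $x>0$ there are a number $L>0$ and a lottery over nonnegative incomes with mean $x$, both depending only on $x$ and the distribution of stakes, with the following property. Suppose $i$ assigns bundles by any rule and draws incomes from this lottery, independently of everything else. Then, against every platform of $j$,*
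$$\Pr(u_j\ge u_i)\le\frac12+\frac{W_j-W_i+\varepsilon(x)}{L}. \tag{4}$$
*In particular, $i$ defeats every platform whose welfare is below $W_i-\varepsilon(x)$, even if $j$ knows every voter's type.*

The lottery is uniform apart from an atom at zero. Because the opponent does not know the draws, an extra euro of utility buys him about the same chance of a vote from a partisan as from a moderate. The same principle lets a survey with random prices recover mean willingness to pay from yes-or-no answers (Hanemann, 1984).

We can now state the main result.

**Proposition 3.** *In every equilibrium, the following hold almost surely, where $i$ is the winner and $j$ the loser.*

*(a) $W\ge S_j-\varepsilon(w)$.*

*(b) If $w\ge\bar\Delta$ and $e=\varepsilon(w-\bar\Delta)$, then $S_i\ge S_j-e$ and*
$$\big|W-\min\{S_I,S_C\}\big|\le e,\qquad \big|r-|S_I-S_C|\big|\le e,\qquad W+r\ge\max\{S_I,S_C\}-2e.$$

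Up to these errors, the election is a second-price auction in which each politician bids the welfare she could deliver. The stakes, and hence $e$, do not depend on the data. Moreover, $S_i$ cannot fall when $i$ observes more. This gives the following answer to our opening question.

**Corollary.** *Let $w\ge\bar\Delta$. Any change in the politicians' data changes equilibrium welfare by the change in $\min\{S_I,S_C\}$, up to an error of $2e$. In particular, giving more data to either politician or to both lowers welfare by at most $2e$.*

Thus data that are useless to a planner move welfare by at most $2e$, however well they identify swing voters. The effect of useful data depends on who holds them. Starting from $S_I=S_C$, a politician with exclusive access keeps nearly their whole value as rent. If both planners gain equally, nearly the whole value goes to voters.

Consider the electorate of Senkov and Samsonov. There $\omega$ is uniform on $[0,1]$, $A=\{0,1\}$, and
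$$g_I=-(1-\omega)+\alpha(1-\omega)a,\qquad g_C=-\omega+\alpha(1-\omega)a.$$
With taxes, the good needs a cost in units of voters' utility. Let this be $k\in(0,\alpha)$, and let $v_I=v_C=v$. Then $\Delta\le1+\alpha$, and $S_I=S_C$ in both of their scenarios. Full information raises this common value by
$$\frac{(\alpha-k)^2}{2\alpha}-\Big(\frac\alpha2-k\Big)^+=\frac{\min\{k,\alpha-k\}^2}{2\alpha}.$$
Apply (1) to uninformed politicians, and Proposition 3(a) and (3) to informed ones. Welfare is strictly higher with informed politicians, in all equilibria, whenever
$$v>k+\frac{\alpha(1+\alpha)^2}{2\min\{k,\alpha-k\}^2}.$$
This reverses the ranking they find for large budgets.

The next result shows that the error in Proposition 3(a) cannot be improved and that data can do harm of the same order.

**Proposition 4.**

*(a) For every distribution of stakes with finite mean and every $w>0$, there is an economy with these stakes and this $w$ in which $W=\min\{S_I,S_C\}-\varepsilon(w)$ in every equilibrium.*

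*(b) If $w\ge D>0$, there is an economy with equal resources and $\Delta\equiv D$ in which informing only the Incumbent lowers welfare by exactly $(\sqrt{w+2D}-\sqrt w)^2/4$.*

*(c) If $w=(n-\frac12)D$ for a positive integer $n$ and $D>0$, there is an economy with $\Delta\le D$ in which informing both politicians lowers welfare by at least $D^2/(8w+4D)$.*

The example for (a) explains formula (2). The Incumbent writes off the fraction $p$ of voters who dislike her most, and saves the amount $T(p)$ needed to compensate them. She must then defend her remaining voters more heavily, at an extra cost of $wp^2/(1-2p)$. When $w$ is near zero, she can ignore almost half of the electorate, and $\varepsilon(w)$ is near $T(1/2)$. When $w$ is large, she can afford to ignore only a small fraction.

Finally, we turn to the role of unequal taxes.

**Proposition 5.**

*(a) Suppose a platform must give all voters the same income. There is an electorate with $K=3$ and $\Delta\le7$, and a common signal, such that for all $v_I=v_C>3$ pure equilibria exist with and without the signal. In these equilibria welfare is lower by $1/2$ with the signal.*

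*(b) Suppose incomes may differ. Fix the electorate and the goods, and let $v_I=v_C=v\to\infty$ along a sequence, with any data and any equilibrium at each $v$. Almost surely, the distribution of $y/v$ under the winning platform converges to the uniform distribution on $[0,2]$.*

With discretionary taxes, the loss in the economy of part (a) would be at most $49/(4w)$. Part (b) shows that Myerson's distribution of incomes emerges whatever politicians know. In this limit, restricting data does not reduce relative inequality.

## 5 Discussion

The case for restricting voter data depends on the instruments that politicians control. When taxes are uniform, or discretionary resources are small relative to the stakes, data can do substantial harm. When discretionary resources are large, the harm to total welfare is small, and the main issue is whether the weaker politician has the data too. In that case the model supports equal access.

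Our welfare measure is an unweighted sum in money. A society that dislikes inequality may reject the outcome in Proposition 5(b) despite its efficiency. The bound is small only when $w$ is large relative to the stakes, which may fail in a polarized electorate. We do not treat income effects, distortionary taxes, finite electorates or more than two candidates.

## Appendix

### A Proofs

A platform of $i$ *holds* $t$ if $\Pr(u_i\ge u_j)\ge\frac12$ against every platform of $j$ that spends at most $t$. It *beats* $t$ if it gets more than half of the votes against every such platform. These definitions ignore feasibility. Let
$$H_i=\{(s,t)\in\mathbb R_+^2:\text{ some platform of $i$ spending at most $s$ holds } t\}.$$

**Lemma.**

*(a) $H_i$ is closed. For all $s,t\ge0$, either $(s,t)\in H_i$ or $(t,s)\in H_j$.*

*(b) If $(s,t)\in H_i$ and $s'>s$, some platform of $i$ spending at most $s'$ beats $t$.*

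*(c) A platform that holds $t>0$ beats every $t'<t$. It gets at least half of the votes against every platform spending at most $t$.*

*Proof.* (a) Identify a platform of $i$ with the law of $(m_i,a,y)$. The platforms spending at most $s$ form a convex set. This set is weakly compact, because the first marginal is fixed, incomes are tight by Markov's inequality, and spending is lower semicontinuous.

Fix a platform of $j$. Then $\Pr(u_i\ge u_j)$ is the integral, under $i$'s platform, of
$$f(m,a,y)=\Pr\big(u_j-g_i(a,\omega)\le y\mid m_i=m\big).$$
We claim that this integral is upper semicontinuous. Since $f$ is a distribution function in $y$, the functions
$$f_n(m,a,y)=n\int_0^{1/n}f(m,a,y+z)\,dz$$
are Lipschitz in $y$ and decrease to $f$. Fix $\gamma>0$. By Lusin's theorem, applied to $m\mapsto f_n(m,\cdot,\cdot)$, the function $f_n$ is jointly continuous over a closed set of signals of probability at least $1-\gamma$. Extend this restriction to a continuous function with values in $[0,1]$. Its integral is within $\gamma$ of that of $f_n$ under every platform. Hence the integral of $f_n$ is continuous, and taking the infimum over $n$ proves the claim.

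Kneser's (1952) theorem states that $\max_x\inf_zF=\inf_z\max_xF$ if $x$ ranges over a compact convex set, $z$ ranges over a convex set, and $F$ is affine in each variable and upper semicontinuous in $x$. Apply it to $F=\Pr(u_i\ge u_j)$, with spending limits $s$ and $t$. If $(s,t)\notin H_i$, the left side is below $\frac12$. So some platform of $j$ spending at most $t$ holds $s$.

For closedness, let $(s_n,t_n)\in H_i$ converge to $(s,t)$. A subsequence of the corresponding platforms converges to a platform $\sigma$ spending at most $s$. Take any platform of $j$ spending at most $t$, and replace each offer by $(0,0)$ with probability $\lambda>0$. The result spends at most $t_n$ for large $n$. By upper semicontinuity, $\sigma$ achieves $\Pr(u_i\ge u_j)\ge\frac12$ against it. Letting $\lambda\to0$ shows that $\sigma$ holds $t$.

(b) Choose $N>4(t+\bar\Delta)$. Against a platform spending at most $t$, the offer $(0,N)$ is strictly preferred with probability at least $\frac34$, since $\Pr(y_j+\Delta\ge N)\le\frac14$.

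Given a platform of $i$ and a small $\lambda>0$, modify it as follows. Offer $(0,N)$ with probability $\lambda$, and otherwise add $\lambda$ to the income in the original offer. Spending rises by at most $\lambda(N+1)$. Whenever the original platform has $\Pr(u_i\ge u_j)\ge\frac12$, the modified one has $\Pr(u_i>u_j)\ge\frac12+\frac\lambda4$. This proves (b).

(c) Suppose an opposing platform spends less than $t$ and gets at least half of the votes. Modify it as in (b). The result spends at most $t$ and is strictly preferred by more than half of the voters, a contradiction. For an opposing platform spending exactly $t$, replace each offer by $(0,0)$ with probability $\lambda$, and let $\lambda\to0$. ∎

**Proof of Proposition 1.** Let $s_i^*=\min\{s:(s,v_j)\in H_i\}$. The set is closed, and it is nonempty because a large constant income holds $v_j$. We will use the following fact:
$$\text{if } 0\le s<s_i^*,\text{ then $j$ has a platform with positive rent that beats } s. \tag{5}$$
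Indeed, closedness gives $(s,t)\notin H_i$ for some $t<v_j$. Then $(t,s)\in H_j$, and part (b) of the Lemma applies.

*Step 1: at most one payoff is positive.* This step uses the bound on rents; compare Baye and Morgan (1999). Suppose an equilibrium has $\pi_I,\pi_C>0$. Let $X_I$ and $X_C$ be the realized spending levels, which are independent. Let $E_i$ be the event $(X_i,X_j)\in H_i$. By part (a) of the Lemma, at least one of $E_I$ and $E_C$ always occurs.

For $s<v_i$, the set $\{t:(s,t)\in H_i\}$ is empty or an interval starting at zero. The deviations in part (b) of the Lemma therefore give
$$\pi_i\ge(v_i-s)\Pr\big((s,X_j)\in H_i\big).$$
Almost every realized platform of $i$ earns $\pi_i$. So it wins with probability $q_i=\pi_i/(v_i-X_i)$, and $q_i\ge\Pr(E_i\mid X_i)$. Thus
$$1=\mathbb Eq_I+\mathbb Eq_C\ge\Pr(E_I)+\Pr(E_C)=1+\Pr(E_I\cap E_C).$$
It follows that $\Pr(E_I\cap E_C)=0$ and that $\Pr(E_i\mid X_i)=q_i\ge\pi_i/v_i$ almost surely.

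Let $t_j$ be the least $t$ with $\Pr(X_j\le t)\ge\pi_i/(2v_i)$. Any interval that starts at zero and contains $X_j$ with probability at least $\pi_i/v_i$ must contain $t_j$. Hence, almost surely, $E_i$ occurs whenever $X_j\le t_j$. By independence,
$$\Pr(E_I\cap E_C)\ge\Pr(X_I\le t_I)\Pr(X_C\le t_C)>0,$$
a contradiction.

*Step 2: payoffs.* Part (b) of the Lemma gives $\pi_i\ge(v_i-s_i^*)^+$. If $\pi_i>0$, then $\pi_j=0$, so (5) forces $X_i\ge s_i^*$ almost surely. Then $i$ must win almost surely with rent $v_i-s_i^*$. In all cases, $\pi_i=(v_i-s_i^*)^+$.

*Step 3: existence when $s_I^*\le v_I$.* Let the Incumbent spend $s_I^*$ on a platform that holds $v_C$. By part (c) of the Lemma, she wins against every feasible platform. If $s_I^*=0$, any feasible platform of the Challenger completes an equilibrium.

Otherwise $(v_C,s)\in H_C$ for all $s<s_I^*$, and so $(v_C,s_I^*)\in H_C$ by closedness. Let the Challenger use a feasible platform that holds $s_I^*$. It defeats every cheaper platform of the Incumbent, so we have a pure equilibrium.

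*Step 4: existence when $s_I^*>v_I$.* By (5), $\rho\equiv v_C-s_C^*>0$. Let the Challenger spend $s_C^*$ on a platform that holds $v_I$. It defeats every platform with positive rent, so the Incumbent earns zero whatever she does. If $s_C^*=0$, let her offer $(0,0)$ to everyone. The Challenger then earns his largest possible payoff.

Otherwise we let the loser mix, as in Blume (2003). Put $c=\min\{s_C^*,\rho\}$. By (5), for each $n\ge1$ she has a platform with positive rent that beats $s_C^*-2^{-n}c$. Let her play it with probability $2^{-n}$. The Challenger earns $\rho$.

Suppose he deviates to a platform that spends $\delta>0$ less. Let $n\ge1$ be the least integer with $2^{-n}c\le\delta$. He loses with probability at least $2^{1-n}$. If $n=1$, he earns nothing. If $n>1$, this probability exceeds $\delta/\rho$, so he earns at most $(1-\delta/\rho)(\rho+\delta)<\rho$. This is an equilibrium with $\pi_C>0$. ∎

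Proposition 1 has two consequences. First, the winner's rent almost surely equals her equilibrium payoff. Second, if $i$ wins with positive probability, then $\pi_j=0$, and therefore:

(∗) Any fixed platform of $j$ with positive rent almost surely loses to $i$'s realized platform.

**Proof of Proposition 2.** Let $\phi(p)=xp^2/(1-2p)$. Since $\phi(p)\to\infty$ as $p\to\frac12$, the supremum in (2) is attained at some $p<\frac12$. Set
$$d=\phi'(p)=\frac{2xp(1-p)}{(1-2p)^2},\qquad L=\frac{2x(1-p)^2}{(1-2p)^2}.$$
Then $0\le d<L$, and substitution gives
$$\frac{(L-d)^2}{2L}=x,\qquad \frac{d^2}{2L}=\frac{xp^2}{(1-2p)^2}=pd-\phi(p). \tag{6}$$
The first-order conditions at $p$ give $Q\ge d$ on $(0,p)$ and $Q\le d$ on $(p,1)$. Hence $\mathbb E(\Delta-d)^+=T(p)-pd$, and
$$\frac{d^2}{2L}+\mathbb E(\Delta-d)^+=T(p)-\phi(p)=\varepsilon(x). \tag{7}$$

Let $i$ offer income $(U-d)^+$, where $U$ is uniform on $[0,L]$. By (6), its mean is $x$. Put $B=u_j-g_i(a_i,\omega)$, where $a_i$ is the bundle that $i$ offers. Then $B$ is independent of $U$, and $\mathbb EB=W_j-W_i+x$. Also $B\ge-\Delta$, because $y_j\ge0$.

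The event $u_j\ge u_i$ implies $U\le B+d$. Therefore
$$L\Pr(u_j\ge u_i)\le\mathbb E(B+d)^+\le\mathbb EB+d+\mathbb E(\Delta-d)^+.$$
By (6), $x+d=L/2+d^2/(2L)$. Using (7), the right side equals $L/2+W_j-W_i+\varepsilon(x)$. ∎

**Proof of Proposition 3.** Let $w_j=v_j-\mathbb Ek(a_j^*)$. Then $w_j\ge w$ and $S_j=w_j+\mathbb Eg_j(a_j^*,\omega)$.

(a) Take a rational $x\in(0,w_j)$. Let $j$ assign bundles by $a_j^*$ and use the lottery of Proposition 2 with mean $x$. This platform has rent $w_j-x>0$ and welfare $S_j-(w_j-x)$. By (∗) and (4), almost surely
$$W\ge S_j-(w_j-x)-\varepsilon(x).$$
Letting $x\uparrow w_j$ gives $W\ge S_j-\varepsilon(w_j)\ge S_j-\varepsilon(w)$.

(b) Fix $\delta>0$. Let $i$ assign bundles by $a_i^*$ and use the lottery with mean
$$x=w_j+\mathbb E\big[g_j(a_j^*,\omega)-g_i(a_i^*,\omega)\big]+e+\delta>w-\bar\Delta\ge0.$$
This platform has welfare $S_j+e+\delta$ and rent $S_i-S_j-e-\delta$. Also $\varepsilon(x)\le e$. Every feasible platform of $j$ has welfare at most $S_j$, so it loses by (4). Either the deviation is feasible or its rent is negative. In both cases $\pi_i\ge S_i-S_j-e-\delta$. Since $\delta$ is arbitrary, almost surely
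$$r\ge S_i-S_j-e. \tag{8}$$

By (a), (1) and (8),
$$S_j-e\le W\le S_i-r\le\min\{S_i,\ S_j+e\}.$$
This gives the bound on $W$, the inequality $S_i\ge S_j-e$, and $r\le|S_I-S_C|+e$.

It remains to bound $r$ and $W+r$ from below. If $S_i\ge S_j$, both bounds follow from (8) and (a). If $S_i<S_j$, they follow from $r\ge0$, $S_j-S_i\le e$ and (a). ∎

**Proof of Proposition 4.** In all three economies $A=\{0\}$, $K=0$, $g_C=0$ and $v_C=w$. Thus (1) always holds with equality.

(a) Let $\omega$ be uniform on $(0,1)$, with $g_I=-Q(\omega)$ and $v_I=w+\bar\Delta$. Then $S_I=S_C=w$. The Incumbent observes $\omega$, and the Challenger observes nothing.

Let $p$ attain $\varepsilon(w)$. The Incumbent gives zero income to types $\omega<p$. She gives each type $\omega\ge p$ the income that yields
$$u_I(\omega)=\frac{2w(\omega-p)}{1-2p}. \tag{9}$$
An offer of income $z\ge0$ by the Challenger is strictly preferred by a mass of at most $p+z(1-2p)/(2w)$. His offers are independent of $\omega$, so this averages to at most $\frac12$ when $\mathbb Ez\le w$. Hence her platform holds $v_C$. Its welfare is
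$$-T(p)+\frac{w(1-p)^2}{1-2p}=w-\varepsilon(w),$$
so its rent is $\varepsilon(w)$. Thus $\pi_I\ge\varepsilon(w)$, and every equilibrium has $W\le w-\varepsilon(w)$. Proposition 3(a) gives equality.

(b) Let $\omega$ be uniform on $(0,1)$ and $v_I=w$. Let $g_I=-D$ for $\omega<\frac12$ and $g_I=D$ otherwise. Again $S_I=S_C=w$. Without data, symmetry gives $s_I^*=s_C^*$. By Proposition 1 both payoffs are zero, so $W=w$.

If the Incumbent observes $\omega$, she can use the platform from (a). Its incomes are nonnegative, because (9) is at least $w\ge D$ for $\omega\ge\frac12$. The same calculation gives $W=w-\varepsilon(w)$, and (3) gives the stated value.

(c) Let $g_I=-\beta$, where $\beta$ is $0$ or $D$ with equal probability. Put $L=2w+D=2nD$, and take $v_I>L$. The constant income $L$ holds $w$ by Markov's inequality. So, for any data, the Incumbent wins and $W=s_I^*-D/2$.

Without data, let the Challenger draw $y_C$ uniformly from $\bigcup_{l=0}^{n-1}[2lD,(2l+1)D]$. This costs $w$. The variable $y_C+\beta$ is uniform on $[0,L]$ and independent of $y_I$. Hence $\Pr(u_I\ge u_C)\le\mathbb Ey_I/L$, and $s_I^*\ge L/2$.

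When both observe $\beta$, let the Incumbent offer $U\cdot1\{U\ge\beta\}$, with $U$ uniform on $[0,L]$. A voter can strictly prefer the Challenger only if $U<y_C+\beta$. This has probability at most $(w+D/2)/L=\frac12$, so the platform holds $w$. It costs $L/2-D^2/(4L)$. Welfare therefore falls by at least $D^2/(4L)$. ∎

**Proof of Proposition 5.** (a) Let $A=\{0,1\}$, $k(1)=3$, $g_I=b+2a$, $g_C=2a$ and $v_I=v_C=v$. Half of the voters are moderates, with $b$ uniform on $[-4,4]$. The others are partisans, with $b=5$ or $b=-5$ in equal numbers. The signal reveals only whether a voter is a moderate.

Let $x_i$ be the probability that $i$ offers a moderate the good, and let $z_i=y_i+2x_i$. If $|y_I-y_C|\le2$, the partisans split evenly, and the Incumbent's vote share is $\frac12+(z_I-z_C)/16$. If $y_i-y_j>2$, then $z_i>z_j$, and every voter's material payoff is higher under $i$, who gets a strict majority. So the higher $z$ always wins.

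It is therefore an equilibrium for both to choose the feasible platform that maximizes $z$. In any pure equilibrium the winner must use that platform. Otherwise the loser could adopt it, lower the income slightly, and win with positive rent.

Without the signal, $z\le v-3x+2x$. The unique maximizer provides no goods, and $W=v$. With the signal, $z\le v-\frac32(x+x')+2x$, where $x'$ is the probability of serving a partisan. The unique maximizer has $x=1$, $x'=0$ and $y=v-\frac32$. Thus $W=v-\frac12$.

(b) Let $Z\ge0$ be a lottery with at most two values, with rational values and probabilities, and with $\mathbb EZ<1$. Apply (∗) to the platform that offers $(0,vZ)$ independently of the data. Almost surely, for all such $Z$ and all $v$ in the sequence, the winner's incomes satisfy
$$\Pr(y+\Delta<vZ)\le\tfrac12.$$

The laws of $y/v$ have mean at most one, so they are tight. Let $Y$ be a limit in distribution along a subsequence, and let $G(z)=\Pr(Y<z)$. Then $\mathbb EY\le1$. Since $\Delta/v\to0$, the portmanteau theorem gives $\mathbb EG(Z)\le\frac12$. By left continuity of $G$, this extends to every $Z\ge0$ with at most two values and $\mathbb EZ\le1$.

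The concave envelope of $G$ on $[0,\infty)$ is thus at most $\frac12$ at $1$. A supporting line gives $G(z)\le p+(\frac12-p)z$ for some $p$ and all $z\ge0$. Since $G(0)=0$ and $G(z)\to1$, we have $0\le p<\frac12$. Therefore
$$1\ge\int_0^\infty(1-G)\ge\int_0^\infty\Big(1-p-\big(\tfrac12-p\big)z\Big)^+dz=1+\frac{p^2}{1-2p}.$$
Hence $p=0$ and $G(z)=\min\{z/2,1\}$. All subsequential limits coincide, which proves the claim. ∎

### B Extension: spillovers and general policies

Now let politician $i$ choose a policy $q$ from an arbitrary set, together with a rule for incomes as before. Policy $q$ costs $k_i(q)\in[0,K]$ per voter and gives type $\omega$ an integrable utility $g_i(q,\omega)$. This covers pure public goods and spillovers. The set of policies may depend on $i$'s data.

Assume that $|g_I(q,\omega)-g_C(q',\omega)|\le\Delta(\omega)$ for all $q,q'$, with $\Delta$ integrable. Assume also that the maximum in
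$$S_i=v_i+\max_q\{\mathbb Eg_i(q,\omega)-k_i(q)\}$$
is attained. Define $w>0$ and $\varepsilon$ as before. A *$\delta$-equilibrium* is a pure profile from which no politician can gain more than $\delta$ by deviating.

**Proposition 6.**

*(a) Let $w\ge\bar\Delta$ and $e=\varepsilon(w-\bar\Delta)$. A $\delta$-equilibrium exists for every $\delta>2e$. In every $\delta$-equilibrium with $0\le\delta<w$, winner $i$ and loser $j$,*
$$S_j-\delta-\varepsilon(w-\delta)\le W\le\min\{S_i,\ S_j+e+\delta\}.$$

*(b) Suppose instead that the politicians maximize expected vote shares. Suppose they have the same resources, policies and costs, and that $g_i(q,\omega)=h(q,\omega)+b_i(\omega)$. Then every equilibrium, pure or mixed, satisfies*
$$(S_I-\mathbb EW_I)+(S_C-\mathbb EW_C)\le2\varepsilon(w).$$

*Proof.* The proof of Proposition 2 uses only the bound $\Delta$ and the independence of the lottery, so (4) still holds. Call a platform *safe* if it combines the planner's policy with that lottery.

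(a) The loser cannot win with a safe platform whose rent lies in $(\delta,w)$. Letting this rent decrease to $\delta$ and using (4) gives the lower bound. The deviation in the proof of Proposition 3(b) gives $r\ge S_i-S_j-e-\delta$. With (1), this gives the upper bound.

For existence, label the politicians so that $S_i\ge S_j$. Let $j$ use the safe platform with zero rent. By (1) and (4), $i$ cannot win with a rent above $S_i-S_j+e$.

If $S_i-S_j\le e$, let $i$ also use the safe platform with zero rent. Then neither can gain more than $2e$. Otherwise, let her use the safe platform with rent $S_i-S_j-e-\gamma$, for a small $\gamma>0$. As in the proof of Proposition 3(b), it defeats every feasible platform of $j$. She can gain at most $2e+\gamma\le\delta$.

(b) The same policy is optimal for both planners. Their safe platforms with zero rent therefore have the same mean income, which is at least $w$, and the same $L$. By (4), the equilibrium vote share of each $i$ is at least
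$$\frac12+\frac{S_i-\mathbb EW_j-\varepsilon(w)}{L}.$$
The two shares sum to one, which gives the result. ∎

Part (b) bounds the expected surplus that targeting can destroy under a proportional system, whatever the voters' ideology. For general policies we do not claim that exact equilibria exist, and the mixed equilibria of the game with rents remain an open question.
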